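\documentclass[9pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mc}{\mathcal}
\newcommand{\im}{\mathrm{i}}
\newcommand{\transpose}{\mathsf{T}}
\newcommand{\herm}{\mathsf{H}}
\newcommand{\oprocend}{\unskip\hfill$\square$}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\title{\LARGE \bf A Counting Proof of the Bound on the\\ Expected Observability Radius of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observability radius of a linear network is the size of the smallest change of its edge weights that hides a mode from the sensors. Bianchin, Frasca, Gasparri, and Pasqualetti bounded its expected value by a ratio of Gamma functions. Their bound applies when the weights are independent and uniform in $[0,1]$, every edge can be perturbed, and the graph has disjoint cuts of equal size, each separating some nodes from the sensors. We prove this bound, with the same hypotheses and the same constant, without evaluating an integral. The proof adds one random number to the weights and asks which number is the largest. It also bounds all positive integer moments of the radius. We then revisit the optimality conditions that the same authors state for an observable network and a prescribed eigenvalue. We prove them when the eigenvalue is real or the minimizer is regular. For every non-real eigenvalue, we show that they fail on a three-node network in which only some edges can be perturbed.
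\end{abstract}

\section{Introduction}
The state of a network is usually inferred from sensors placed at a few nodes. Whether this is possible depends on the edge weights, which may be uncertain or exposed to tampering. It is therefore useful to know how far an observable network is from an unobservable one with the same interconnections, and how this distance depends on the graph.

Bianchin, Frasca, Gasparri, and Pasqualetti~\cite{BFGP} call this distance the network observability radius. Their fundamental bound \cite[Theorem 4.1]{BFGP} shows that, for independent uniform weights, many disjoint small cuts force the expected radius to be small. In this note we give a simpler proof of that theorem. Up to a factor $\sqrt k$, where $k$ is the size of the cuts, the bound turns out to be the probability of an event about a random ordering. This probability obeys a one-term recursion.

\noindent
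\textbf{Related work} The distance to uncontrollability or unobservability is a classical quantity for unstructured systems~\cite{Eising}. For the network bound, the only proof we know is the one in~\cite{BFGP}. It passes through the distribution of the cheapest cut, a volume estimate, and a Beta integral. We keep its starting point, namely that deleting a cut destroys observability, and replace the analytic part.

The devices we use instead are known. Products of the form $\prod_r r/(r+\theta)$ have been interpreted as probabilities by Peterson~\cite{Peterson}, by Nakata~\cite{Nakata}, who uses an auxiliary uniform variable, and by Spivey~\cite{Spivey}, who uses balls and jars. Conditioning a random ordering on its extreme element is the standard way to obtain the hook formula for trees \cite[Section 5.1.4]{Knuth}. A random minimax problem on a rectangular board is studied by Montgomery~\cite{Montgomery}. We claim no novelty for the product formula itself.

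The other general result of~\cite{BFGP} is a set of optimality conditions, in the style of structured total least squares~\cite{DeMoor}. Katewa and Pasqualetti~\cite{KP} derive analogous conditions for the sparse stability radius, in complex form and with an explicit regularity condition. Related conditions for the structured distance to singularity appear in~\cite{GGPS} and \cite[Section 6]{NP}.

\noindent
\textbf{Contribution} This note makes two contributions. First, we prove \cite[Theorem 4.1]{BFGP} at full strength by counting, using no result of~\cite{BFGP}. With the same random weights, the argument extends to higher moments and to cuts of unequal size. For completeness we also recover the radius of line and star networks.

Second, we show that the optimality conditions in \cite[Theorem 3.3]{BFGP} cannot be proved as stated, because they can fail when the prescribed eigenvalue is not real. For observable networks, we give a short proof that they hold at regular minimizers, and at all minimizers when the eigenvalue is real.

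\noindent
\textbf{Paper organization} Section~\ref{sec: setup} fixes the notation. Section~\ref{sec: bound} contains the counting proof and its consequences. Section~\ref{sec: optimality}, which is not needed for the bound, deals with the optimality conditions. Section~\ref{sec: conclusion} closes the note.

\section{Network Model and Observability Radius}\label{sec: setup}
Let $\mc G=(\mc V,\mc E)$ be a directed graph on $\mc V=\{1,\dots,n\}$, where the edge $(i,j)$ leads from node $j$ to node $i$. Write $\mc A_{\mc G}$ for the space of real $n\times n$ matrices that vanish outside $\mc E$. A network consists of a matrix $A=[a_{ij}]\in\mc A_{\mc G}$ and a set of sensors $\mc O\subsetneq\mc V$. It evolves as
\begin{align*}
x(t+1)=Ax(t),\qquad y(t)=C_{\mc O}x(t),
\end{align*}
where $C_{\mc O}$ selects the entries indexed by $\mc O$. The network is unobservable exactly when $\Ker(C_{\mc O})$ contains a complex eigenvector of $A$. Its \emph{observability radius} is
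\begin{align}\label{eq: radius}
\begin{array}{rl}
\delta=\min\limits_{\lambda\in\complex,\;x\in\complex^n,\;\Delta\in\mc A_{\mc G}} & \|\Delta\|_{\mathrm F},\\[.6em]
\text{s.t.} & (A+\Delta)x=\lambda x,\\[.2em]
& C_{\mc O}x=0,\quad \|x\|_2=1 .
\end{array}
\end{align}
Thus $\delta$ is the distance from $A$ to a fixed nonempty closed subset of $\mc A_{\mc G}$, and it is a continuous function of the weights.

By a \emph{cut} we mean a set of edges whose deletion leaves at least one node outside $\mc O$ with no directed path to $\mc O$. We say that the network has \emph{uniform random weights} if the $a_e$, $e\in\mc E$, are independent and uniformly distributed in $[0,1]$.

\section{Expected Observability Radius by Counting}\label{sec: bound}
In this section we first prove the general bound, and then turn to line and star networks.

\subsection{The general bound}
\begin{theorem}{\bf\emph{(Bound on the expected radius \cite[Theorem 4.1]{BFGP})}}\label{thm: bound}
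Let the network have uniform random weights, and let $\mc E_1,\dots,\mc E_\omega$ be pairwise disjoint cuts of $k\ge1$ edges each. Then,
\begin{align}\label{eq: bound}
\E[\delta]\le\sqrt k\,\prod_{r=1}^{\omega}\frac{rk}{rk+1}
=\frac{\Gamma(1/k)\,\Gamma(\omega+1)}{\sqrt k\,\Gamma(\omega+1+1/k)} .
\end{align}
\end{theorem}
\smallskip
\begin{IEEEproof}
Set the weights of one cut to zero. The nodes left with no path to $\mc O$ form a nonempty set that contains no sensor and that no remaining edge leaves. The vectors supported on this set form an invariant subspace of $\Ker(C_{\mc O})$, which contains an eigenvector. The perturbation is thus feasible in~\eqref{eq: radius}. Since it has $k$ entries,
\begin{align}\label{eq: minimax}
\delta\le\sqrt k\,\mu,\qquad\text{where }\ \mu=\min_{r}\,\max_{e\in\mc E_r}a_e .
\end{align}

Draw one more independent uniform number $u\in[0,1]$. Then $\E[\mu]=\Pr(u<\mu)$, which is the probability $\pi_\omega$ that \emph{every cut contains a weight larger than $u$}. This event depends only on the ordering of $k\omega+1$ numbers, and all orderings are equally likely.

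Look at the largest of these numbers. If it is $u$, the event fails. Otherwise, with probability $k\omega/(k\omega+1)$, it lies in some cut, and that cut meets the requirement. The number $u$ and the weights of the other $\omega-1$ cuts are still in uniformly random order, because permuting them does not move the largest number. Hence,
\begin{align}\label{eq: recursion}
\pi_\omega=\frac{k\omega}{k\omega+1}\,\pi_{\omega-1},\qquad \pi_0=1,
\end{align}
which gives the inequality in~\eqref{eq: bound}. The equality follows from $\Gamma(z+1)=z\Gamma(z)$.
\end{IEEEproof}

\begin{remark}{\bf\emph{(Comparison with the original proof)}}
The deletion of a cut comes from~\cite{BFGP}, and the factor $\sqrt k$ in~\eqref{eq: minimax} is the pointwise form of the inscribed cube used there. The recursion~\eqref{eq: recursion} replaces all the remaining steps: the survival function of the cheapest cut, the volume computation, the tail integral, two changes of variables, and Euler's formula for the Beta function. The Gamma function enters only as a notation for the product. \oprocend
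\end{remark}

Drawing several extra numbers gives a more general statement.

\begin{corollary}{\bf\emph{(Moments and cuts of unequal size)}}\label{cor: moments}
Let the network have uniform random weights and $\omega$ pairwise disjoint cuts of at most $k$ edges each. For every integer $q\ge1$,
\begin{align*}
\E[\delta^q]\le k^{q/2}\prod_{r=1}^{\omega}\frac{rk}{rk+q}.
\end{align*}
In particular, $\E[\delta]\le\E[\delta^k]^{1/k}\le\sqrt k\,(\omega+1)^{-1/k}$.
\end{corollary}
\begin{IEEEproof}
Pad each cut with independent uniform dummy weights until it has $k$ weights. This preserves~\eqref{eq: minimax}. Draw $q$ extra numbers instead of one, so that $\E[\mu^q]$ is the probability that every cut contains a weight larger than all of them. The factor in~\eqref{eq: recursion} becomes $k\omega/(k\omega+q)$. For $q=k$ the product telescopes to $1/(\omega+1)$, and Jensen's inequality gives the last claim.
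\end{IEEEproof}

\subsection{Line and star networks}
The next two statements are Theorems 4.2 and 4.3 of~\cite{BFGP}. Their proofs are condensed and self-contained versions of the ones given there. In both cases $\mc O=\{1\}$, the weights are uniform random, and $b_{ij}$ denotes an entry of $A+\Delta$.

\begin{theorem}{\bf\emph{(Line networks)}}\label{thm: line}
Let $n\ge2$ and $\mc E=\{(i,j):|i-j|\le1\}$. Then $\delta=\min_i a_{i,i+1}$ and $\E[\delta]=1/n$. Thus, \eqref{eq: bound} holds with equality for $k=1$ and $\omega=n-1$.
\end{theorem}
\begin{IEEEproof}
Each edge $(i,i+1)$ is a cut. Conversely, if no $b_{i,i+1}$ is zero, then $x_1=0$ and the rows of $(A+\Delta)x=\lambda x$ force $x_2=0,\dots,x_n=0$ in turn. Hence $\delta=\mu$, and $\E[\delta]=\prod_{r=1}^{n-1}r/(r+1)=1/n$ by~\eqref{eq: recursion}.
\end{IEEEproof}

\begin{theorem}{\bf\emph{(Star networks)}}\label{thm: star}
Let $n\ge3$, and let $\mc E$ consist of the edges $(1,i)$, $(i,1)$, and $(i,i)$ for $i\in\mc V$. Define
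\begin{align*}
\alpha=\min_{i\ge2}a_{1i},\quad
\gamma=\min_{2\le i<j}\frac{|a_{ii}-a_{jj}|}{\sqrt2},\quad c=\sqrt2\,(n-2).
\end{align*}
Then $\delta=\min\{\alpha,\gamma\}$, and
\begin{align*}
\frac{1}{\sqrt2\,n(n-1)}<\frac1{n(c+1)}\le\E[\delta]\le\frac1{nc}.
\end{align*}
\end{theorem}
\smallskip
\begin{IEEEproof}
Let $x$ be feasible in~\eqref{eq: radius}, so that $x_1=0$. If $x_i$ is its only nonzero entry, then $b_{1i}=0$, which costs at least $\alpha$. If $x_i$ and $x_j$ are both nonzero, with $i\ne j$, then $b_{ii}=b_{jj}=\lambda$, which costs at least $\gamma$. The cost $\alpha$ is attained by deleting an edge. The cost $\gamma$ is attained by replacing the closest pair $a_{ii},a_{jj}$ by their mean, and taking $x\neq0$ supported on $\{i,j\}$ with $a_{1i}x_i+a_{1j}x_j=0$.

Let $t\ge0$ and $z_+=\max\{z,0\}$. On the event $\gamma>t$, subtract $(r-1)\sqrt2\,t$ from the $r$-th smallest of $a_{22},\dots,a_{nn}$. Up to null sets, this is a volume-preserving bijection onto $[0,1-ct]^{n-1}$. Because $\alpha$ and $\gamma$ are independent,
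\begin{align*}
\Pr(\delta>t)=(1-t)_+^{n-1}(1-ct)_+^{n-1}.
\end{align*}
This lies between $(1-(c+1)t)_+^{n-1}$ and $(1-ct)_+^{n-1}$, which are the tails of $\alpha/(c+1)$ and $\alpha/c$. Finally, $\E[\alpha]=1/n$ by~\eqref{eq: recursion}.
\end{IEEEproof}

\section{Optimality Conditions for a Prescribed Eigenvalue}\label{sec: optimality}
We now let $A$ be deterministic, fix $\lambda\in\complex$, and allow perturbations only on the edges of a constraint graph $\mc H$. As in~\cite{BFGP}, we assume that
\begin{itemize}
\item[(A1)] the unperturbed network is observable.
\end{itemize}
Since $x$ vanishes on $\mc O$, only the $m=n-|\mc O|$ columns indexed by $\mc V\setminus\mc O$ matter. Let $P$ and $V=[v_{ij}]$ consist of these columns of $A-\lambda I$ and of the binary adjacency matrix of $\mc H$, respectively. Let $\mc S$ be the space of real $n\times m$ matrices that vanish wherever $V$ does. The problem becomes
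\begin{align}\label{eq: fixed}
\min_{\Delta\in\mc S,\;x\in\complex^m}\|\Delta\|_{\mathrm F}^2
\quad\text{s.t.}\quad (P+\Delta)x=0,\ \ \|x\|_2=1 .
\end{align}
For $y\in\complex^n$, let $R(y,x)\in\mc S$ have entries $v_{ij}\re(y_i\bar x_j)$. According to \cite[Theorem 3.3]{BFGP}, for every solution of~\eqref{eq: fixed} there are $\sigma>0$ and a unit vector $y$ such that
\begin{align}\label{eq: conditions}
Px=\sigma R(y,x)\,x,\qquad P^\herm y=\sigma R(y,x)^\transpose y .
\end{align}
These equations are written in real form in~\cite{BFGP}, as $\tilde Ax^*=\sigma D_xy^*$ and $\tilde A^\transpose y^*=\sigma D_yx^*$. There, $\tilde A$ is the real form of $P$, while $D_xy^*$ and $D_yx^*$ stack the real and imaginary parts of $R(y,x)x$ and $R(y,x)^\transpose y$.

\subsection{A counterexample}
The derivation in~\cite{BFGP} takes the existence of Lagrange multipliers for granted. They need not exist.

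\begin{theorem}{\bf\emph{(Failure for non-real eigenvalues)}}\label{thm: counter}
Let $\lambda=\xi+\im\eta$ with $\eta\ne0$, let $\mc O=\{1\}$, let $\mc H$ have the edges $(1,2)$, $(2,2)$, and $(3,3)$, and let
\begin{align*}
A=\begin{bmatrix}1&1&0\\ 1&\xi+1&\eta\\ 0&-\eta&\xi+2\end{bmatrix}.
\end{align*}
Then (A1) holds and problem~\eqref{eq: fixed} has a solution, but no solution satisfies~\eqref{eq: conditions}.
\end{theorem}
\begin{IEEEproof}
The network is a line with $a_{12}a_{23}\ne0$, so it is observable by the argument for Theorem~\ref{thm: line}. Index the columns of $P$ by $2$ and $3$, and let $b=1+\Delta_{12}$, $s=1+\Delta_{22}$, and $t=2+\Delta_{33}$. Then,
\begin{align*}
P+\Delta=\begin{bmatrix}b&0\\ s-\im\eta&\eta\\ -\eta&t-\im\eta\end{bmatrix}.
\end{align*}
The last two rows have determinant $st-\im\eta(s+t)$, which vanishes only for $s=t=0$. In that case they give $x_3=\im x_2$, and the first row gives $b=0$. Thus exactly one perturbation $\Delta$ is feasible, and it has $\Delta_{22}=-1$ and $\Delta_{33}=-2$.

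Suppose that~\eqref{eq: conditions} holds. The first equation says that $-\sigma R(y,x)$ is feasible, so it equals $\Delta$. The second then reads $(P+\Delta)^\herm y=0$, which gives $y_3=\im y_2$. It follows that $y_3\bar x_3=y_2\bar x_2$, and hence $\Delta_{22}=\Delta_{33}$, a contradiction.
\end{IEEEproof}

In this example $\mc H$ is a proper subgraph of $\mc G$, as \cite[Theorem 3.3]{BFGP} permits. We make no claim of failure for $\mc H=\mc G$.

\subsection{A corrected statement}
We use the multiplier rule in its standard form \cite[Proposition 3.1.1]{Bertsekas}. If $z$ locally minimizes $f$ subject to $g=0$, where $f$ and $g$ are continuously differentiable and $g'(z)$ is onto, then $f'(z)+\langle\ell,g'(z)\,\cdot\,\rangle=0$ for some $\ell$. Case (i) below adapts the argument of~\cite{KP}.

\begin{theorem}{\bf\emph{(Optimality conditions)}}\label{thm: conditions}
Assume (A1), let $(\Delta,x)$ solve~\eqref{eq: fixed}, and let $B=P+\Delta$. Suppose that
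\begin{enumerate}
\item the minimizer is \emph{regular}, that is, $(Z,h)\mapsto Zx+Bh$ maps $\mc S\times\complex^m$ onto $\complex^n$; or
\item $\lambda$ is real.
\end{enumerate}
Then \eqref{eq: conditions} holds for some $\sigma>0$ and unit vector $y$, with $\Delta=-\sigma R(y,x)$.
\end{theorem}
\begin{IEEEproof}
It suffices to find $\ell\in\complex^n$ such that
\begin{align}\label{eq: multiplier}
\Delta=-R(\ell,x),\qquad B^\herm\ell=0 .
\end{align}
Indeed, (A1) gives $\Delta\ne0$, so that $\ell\ne0$. With $\sigma=\|\ell\|_2$ and $y=\ell/\sigma$ we have $P=B+\sigma R(y,x)$, and \eqref{eq: conditions} follows from $Bx=0$ and $B^\herm y=0$. Also, by homogeneity, the constraint $\|x\|_2=1$ can be replaced by the open condition $x\ne0$.

\smallskip
\emph{Case (i):} The multiplier rule for $\frac12\|\Delta\|_{\mathrm F}^2$ gives $\ell$ such that
\begin{align*}
\operatorname{tr}(\Delta^\transpose Z)+\re\big(\ell^\herm(Zx+Bh)\big)=0
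\end{align*}
for all $Z\in\mc S$ and $h\in\complex^m$. Taking first $h=0$ and then $Z=0$ yields~\eqref{eq: multiplier}.

\smallskip
\emph{Case (ii):} The kernel of the real matrix $B$ has dimension one. Otherwise we could set a nonzero row of $\Delta$ to zero, which lowers the cost, raises the rank of $B$ by at most one, and so leaves a nontrivial kernel. Thus $x$ is a real vector times a phase. Since~\eqref{eq: multiplier} is unchanged when $x$ and $\ell$ are multiplied by the same phase, we may take $x$ real.

Let $J$ be the set of rows $i$ such that $v_{ij}x_j=0$ for all $j$. These rows of $\Delta$ do not affect $\Delta x$, so they vanish by minimality. Restrict the problem to perturbations that vanish on the rows in $J$, and to real vectors in the kernel $W$ of these rows of $B$. The pair $(\Delta,x)$ is still a minimizer, and the constraints indexed by $J$ now hold identically. The remaining constraints have a surjective derivative, because each has its own free entry multiplied by some $x_j\ne0$.

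The multiplier rule therefore gives real $\ell_i$, $i\notin J$, such that $\Delta=-R(\ell,x)$ on the rows outside $J$, and such that $\sum_{i\notin J}\ell_iB_i$ vanishes on $W$, where $B_i$ is the $i$-th row of $B$. By the definition of $W$, this sum equals $-\sum_{i\in J}\ell_iB_i$ for suitable real $\ell_i$, $i\in J$. Hence $B^\transpose\ell=0$. On the rows in $J$ both $\Delta$ and $R(\ell,x)$ are zero, so~\eqref{eq: multiplier} holds.
\end{IEEEproof}

By Theorems~\ref{thm: counter} and~\ref{thm: conditions}, the conditions~\eqref{eq: conditions} are necessary for all observable networks and all constraint graphs if and only if $\lambda$ is real.

\section{Conclusion}\label{sec: conclusion}
For uniform random weights, the bound of~\cite{BFGP} on the expected observability radius follows from deleting a cut and locating the largest of $k\omega+1$ random numbers. The same count bounds the higher moments of the radius. The optimality conditions of~\cite{BFGP} hold for observable networks when the prescribed eigenvalue is real or the minimizer is regular, but not in general. We leave open whether they can fail when $\mc H=\mc G$.

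\end{document}
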